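\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\TFA}{\bar T_{\mathrm{FA}}}

\begin{document}
\title{Photon Counting With One Feed-Forward Step Attains the Quantum Limit of Change-Point Detection for Gaussian States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The shortest delay in detecting a change from a quantum state $\rho$ to a state $\sigma$ is governed by the relative entropy $D(\sigma\|\rho)$. John, Gagatsos, and Bash (arXiv:2504.16259) showed that abstract collective measurements achieve this limit for continuous-variable states. We give an explicit optical receiver that achieves it asymptotically for every pair of multimode Gaussian states, and every pair of single-photon qudit states, with finite relative entropy. The receiver uses Gaussian ancillas, Gaussian unitaries, ideal photon counters, and one feed-forward step. On $n$ copies it extracts $nD(\sigma\|\rho)-O(\sqrt n\log n)$ nats with $O(n)$ counters and ancilla energy bounded by a (high-degree) polynomial in $n$. It never stores the signal. The construction rests on one observation: when its local oscillators come from a twin beam, continuous-variable teleportation measures the total photon number of the teleported modes without destroying them. For a faithful Gaussian $\rho$, a variant attains the limit without knowing the Gaussian state $\sigma$.
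\end{abstract}

\section{Introduction}
In quickest change-point detection, an observer watches a data stream and must raise an alarm soon after its law changes, while keeping false alarms rare. Page's cumulative sum (CUSUM) algorithm solves the classical problem, with a delay set by the Kullback--Leibler divergence \cite{Page,Lorden}.

Fanizza, Hirche, and Calsamiglia \cite{FHC} treated a stream of finite-dimensional quantum states that changes from $\rho$ to $\sigma$. For a large mean false-alarm time $\TFA$, the optimal delay is asymptotic to $\log\TFA/D(\sigma\|\rho)$. John, Gagatsos, and Bash \cite{JGB} extended the achievability of this limit to infinite dimensions, with Gaussian states of light as the main application. Unknown post-change states are studied in \cite{Grootveld}. The detectors of \cite{FHC,JGB} feed CUSUM with the outcomes of Hayashi's collective measurement \cite{Hayashi}, which can be run on a quantum computer by Schur sampling. They do not tell us which optical receiver to build.

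The familiar receivers fall short. Measuring each copy separately loses a constant fraction of the relative entropy for noncommuting full-rank states \cite{BFT}. Gaussian measurements lose even for the vacuum against a thermal state \cite{Girardi}. Structured optimal receivers are known in special regimes, such as nulling for pure coherent states \cite{Guha} and receivers for quantum illumination at low brightness \cite{ZZS,SZZ}. Gaussian optics with photon counting and repeated feed-forward is universal \cite{KLM,GKP}, so a receiver exists in principle, but that route amounts to building an optical quantum computer. To our knowledge, no structured receiver was known for a general Gaussian pair.

This paper gives one. Each incoming mode is teleported by the Braunstein--Kimble protocol \cite{BK}, and its photons are then counted in the normal modes of $\sigma$. We modify the protocol in two ways. The local oscillators of the sending and receiving stations are tapped from the two arms of one twin beam \cite{Heidmann}, and all discarded light is counted. Conservation of photon number then reveals the total photon number of the block, while the individual copies pass through almost unchanged.

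Several ingredients are known. Measuring $\log\rho^{\otimes n}$ before testing for $\sigma^{\otimes n}$ is the idea behind the proofs of the quantum Stein lemma in \cite{HP,BS}. Homodyne phases are known to control the Gaussian gate applied by a teleporter \cite{Ukai}, and local oscillators are treated as quantum systems in \cite{RS,TS,CLund}. Our contributions are the twin-beam measurement and its analysis. The analysis must control exponentially small probabilities with components that are only polynomially accurate.

Section \ref{sec:problem} defines the problem and Section \ref{sec:results} states the results. Section \ref{sec:receiver} describes the receiver. Sections \ref{sec:ach} and \ref{sec:opt} prove achievability and optimality, and Section \ref{sec:conc} concludes. The Appendix contains the estimates for the teleporter and the twin beam.

\section{Change-Point Detection Problem}\label{sec:problem}
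We use the model of \cite{FHC,JGB}. A source emits independent systems of $m$ bosonic modes each. The first $\nu$ systems are in the state $\rho$ and the rest are in $\sigma$, where $\nu\in\{0,1,\dots,\infty\}$ is unknown. After each arrival, a strategy applies an instrument to the new system and its quantum memory, records an outcome, and decides whether to stop. Let $T$ be the stopping time and $\mathbf X^\nu$ the first $\nu$ outcomes. Write $P_\nu$ and $\E_\nu$ for probability and expectation. The figures of merit are
\begin{align*}
\TFA&=\E_\infty[T],\\
\bar\tau^\star&=\sup_{\nu\ge0}\ \operatorname*{ess\,sup}\ \E_\nu[T-\nu\mid T>\nu,\mathbf X^\nu].
\end{align*}

We call $(\rho,\sigma)$ an \emph{optical pair} if $0<D(\sigma\|\rho)<\infty$ and either both states are Gaussian, or both are supported on the one-photon subspace. The second case encodes any pair of $m$-dimensional states with finite nonzero relative entropy. Logarithms are natural, $S(\sigma)$ is the von Neumann entropy, and $D^M$ is the Kullback--Leibler divergence between the outcome laws of a measurement $M$. All optical components are lossless, and all counters resolve photon number. Constants in $O(\cdot)$ may depend on $m,\rho,\sigma$.

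\section{Results}\label{sec:results}
The main result is the following.

\begin{thm}[\textbf{Achievability}]\label{thm:main}
Let $(\rho,\sigma)$ be an optical pair. For all large $n$, the receiver $M_n$ of Section \ref{sec:receiver} measures $n$ copies and outputs a bounded score $\ell$ with
\begin{equation}\label{eq:main}
\E_\rho[e^{\ell}]\le1,\qquad \E_\sigma[\ell]\ge nD(\sigma\|\rho)-O(\sqrt n\log n).
\end{equation}
In particular,
\[
\tfrac1nD^{M_n}(\sigma^{\otimes n}\|\rho^{\otimes n})\ge D(\sigma\|\rho)-O(n^{-1/2}\log n).
\]
The receiver consists of Gaussian ancillas whose mean photon number is polynomial in $n$, Gaussian unitaries, and $m(6n+2)$ photon counters arranged in two rounds. The first round controls only the settings of $mn$ beam splitters.
\end{thm}

Hayashi's measurement depends on $\rho$ alone. Among Gaussian states, our receiver can be given the same property.

\begin{thm}[\textbf{Unknown post-change state}]\label{thm:univ}
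Let $\rho$ be a faithful Gaussian state. Extend $M_n$ by heterodyning $\lceil\sqrt n\rceil$ further copies in the first round, and let the outcomes select its final Gaussian unitary and its score. This can be done, using only $\rho$, so that $\E_\rho[e^\ell]\le1$ for large $n$ and $\E_\sigma[\ell]/n\to D(\sigma\|\rho)$ for every Gaussian $\sigma$.
\end{thm}

Both receivers give asymptotically optimal detectors.

\begin{thm}[\textbf{Optimality}]\label{thm:opt}
Let $(\rho,\sigma)$ be an optical pair. Algorithm \ref{alg} with $h=\log\gamma$ and $n=\lceil h^{1/3}\rceil$ satisfies $\TFA\ge\gamma$ for large $\gamma$, and
\begin{equation}\label{eq:delay}
\bar\tau^\star=(1+o(1))\frac{\log\gamma}{D(\sigma\|\rho)}\quad\text{as }\gamma\to\infty.
\end{equation}
Every strategy with $\TFA\ge\gamma$ has $\bar\tau^\star\ge(1-o(1))\log\gamma/D(\sigma\|\rho)$. If $\rho$ is faithful and Gaussian, the receiver of Theorem \ref{thm:univ} yields one detector that satisfies \eqref{eq:delay} for each Gaussian $\sigma\ne\rho$.
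\end{thm}

The collective part of the receiver is a device on $n$ modes, which we call a \emph{unit}. The next statement explains what a unit does and may be useful elsewhere.

\begin{prop}\label{prop:qnd}
Let the input of an unseeded unit have at most $n^2$ photons in each mode. It may be entangled with a reference. Up to $O(n^{-1/2})$ in trace distance, the unit performs the projective measurement of the total photon number and returns the projected state.
\end{prop}

A sharp number measurement would randomize the optical phase, which we still need in order to recognize $\sigma$. The receiver therefore seeds the twin beam with about $\sqrt n$ photons. This blurs the photon number slightly and keeps the phase.

\section{The Receiver and the CUSUM Algorithm}\label{sec:receiver}
\subsection{One unit}
Fix the parameters
\[
J=n^2,\quad s=1-J^{-11},\quad \kappa=J^{-1},\quad e^r=2J^{25},
\]
and the seed amplitude $w=n^{1/4}$. An unseeded unit has $w=0$. We use the same letter for a mode and its annihilation operator.

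\emph{Local oscillators.} Amplify the coherent state $\ket w$ to obtain the Gaussian state
\[
\Psi_w=e^{r(C^\dagger C'^\dagger-CC')}\ket w_C\ket0_{C'}.
\]
A passive splitter sends an amplitude fraction $\kappa$ of $C$ to each of the modes $c_1,\dots,c_n$. The remainder goes to a monitor counter with reading $Y$. The arm $C'$ is split in the same way into $c'_1,\dots,c'_n$ and a monitor with reading $Y'$.

\emph{Teleporters.} The $i$th signal mode $a$ is processed with $c=c_i$ and $c'=c_i'$. Take a vacuum mode $v$ and a fresh pair $A,B$ in the state $\sqrt{1-s^2}\,e^{-sA^\dagger B^\dagger}\ket{0,0}$. Count the photons $k=(k_0,\dots,k_3)$ in the four modes
\[
d_j=\tfrac12\big(c+\ii^ja+(-1)^jv+\ii^{-j}A\big),\quad j=0,1,2,3.
\]
This is dual homodyne detection with all four counts retained. Put
\[
|k|=\sum_jk_j,\qquad W=\sum_j\ii^{-j}k_j,\qquad t=W/|k|,
\]
with $t=0$ if $|k|=0$. Then $|t|\le1$. Mix $B$ and $c'$ on a beam splitter, and keep
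\[
a_{\rm out}=\sqrt{1-|t|^2}\,B+t\,c'
\]
as the output. This is the feed-forward step. Count the photons $k'$ at the other port.

\emph{Reading.} The unit reports $Y$ and the difference of its two total counts,
\[
Q=Y+\sum_{i=1}^n|k^{(i)}|-Y'-\sum_{i=1}^nk'^{(i)}.
\]

\subsection{The full receiver}
Apply to each copy a Gaussian unitary $U_0$ that makes $\rho$ diagonal in the Fock basis, and keep the names $\rho,\sigma$ for the transformed states. Let $N_1,\dots,N_m$ be the number operators. There are $\phi\ge0$ and $H=\sum_u\beta_uN_u$, with $0<\beta_u<\infty$, such that
\begin{equation}\label{eq:normal}
\rho\le e^{-\phi-H},\qquad D(\sigma\|\rho)=\phi+\tr\sigma H-S(\sigma).
\end{equation}
Indeed, a Gaussian $\rho$ becomes a product of thermal states by Williamson's theorem. We take their inverse temperatures as $\beta_u$ and the logarithm of the partition function as $\phi$. For a qudit, we take $\phi=0$ and let $e^{-\beta_u}$ be the eigenvalues of $\rho$. A mode that is empty under $\rho$ is also empty under $\sigma$, since $D(\sigma\|\rho)<\infty$. For such a mode we set $\beta_u=1$ and add nothing to $\phi$.

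Similarly, there is a Gaussian unitary $U_1$ with $U_1\sigma U_1^\dagger=\sum_yq(y)\proj y$, where $y$ runs over the Fock patterns. All photon-number moments of $\sigma$ are finite.

The receiver has $m$ independent units. Unit $u$ teleports mode $u$ of the $n$ copies and reports $(Y_u,Q_u)$. To the $i$th teleported copy we apply $U_1$ and count photons, obtaining $y_i$. Define
\begin{align*}
\varepsilon&=n^{-1}(J+1)^{-m},\qquad b=\textstyle\sum_ue^{\beta_u/2},\\
G&=\{Q_u\le J\text{ and }Y_u\ge e^{2r}/2\text{ for all }u\},\\
\Lambda&=\mathbf 1_G\exp\Big(n\phi+\tfrac12\sum_u\beta_uQ_u\Big)\prod_{i=1}^n\big(q(y_i)+\varepsilon\big).
\end{align*}
The score is
\begin{equation}\label{eq:score}
\ell=\log\frac{1+e^{-b\sqrt n}\Lambda}{2},
\end{equation}
so that $-\log2\le\ell\le O(n^2)$. The resource counts in Theorem \ref{thm:main} follow from this description. Each copy is teleported and detected on arrival. Only the twin beams extend over the block.

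\begin{algorithm}[t]
\caption{CUSUM with twin-beam teleportation}\label{alg}
\begin{algorithmic}[1]
\Require Block length $n$, threshold $h$
\State $\Sigma\gets0$
\Loop
\State Prepare $m$ fresh twin beams and read their monitors
\For{each of the next $n$ copies}
\State Apply $U_0$ and teleport the $m$ modes
\State Apply $U_1$ and count photons
\EndFor
\State Compute $\ell$ from \eqref{eq:score}
\State $\Sigma\gets\max(0,\Sigma+\ell)$
\If{$\Sigma\ge h$} \State \Return alarm \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Proof of Achievability (Theorems \ref{thm:main} and \ref{thm:univ})}\label{sec:ach}
Throughout, $n$ is large. The symbol $\Pi$ denotes the projector onto at most $J$ photons in each of the signal modes under discussion. For one unit, $\Nin$ and $\Nout$ are the total photon numbers of its inputs and outputs.

We may postpone all counting by treating the adjustable beam splitters as unitaries controlled by number operators. A unit is then an isometry $V_w$ from its inputs to its outputs and counted modes, and $Q$ is an operator on the counted modes. The first lemma is exact.

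\begin{lem}\label{lem:book}
The observable $Q-\Nout$ has the law of $\Nin$ plus an independent Poisson variable of mean $w^2$. For $\lambda>0$ and $w'=we^{\lambda/2}$,
\begin{multline}\label{eq:tilt}
\mathbf 1_{Q\le J}\,e^{\lambda Q/2}V_w\\
=e^{(w'^2-w^2)/2}\,\mathbf 1_{Q\le J}\,\Pi e^{\lambda\Nout/2}\,V_{w'}\,\Pi e^{\lambda\Nin/2}.
\end{multline}
\end{lem}
\begin{IEEEproof}
Let $V^{(d)}$ be the isometry obtained with the Fock state $\ket d$ as seed, so that
\[
V_w=e^{-w^2/2}\sum_{d\ge0}\frac{w^d}{\sqrt{d!}}V^{(d)}.
\]
Two-mode squeezing conserves number differences. With this seed, $N_C-N_{C'}=d$, and $N_A=N_B$ for each pair. All photons of $C$, of the inputs, and of the modes $A$ reach the counters that enter $Q$ with a plus sign. All photons of $C'$ and of the modes $B$ reach either the outputs or the counters that enter with a minus sign. Hence $V^{(d)}$ maps a vector with $\Nin$ photons to a vector on which
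\begin{equation}\label{eq:book}
Q=\Nin+\Nout+d.
\end{equation}
The $V^{(d)}$ have orthogonal ranges, which gives the first claim. The three terms on the right of \eqref{eq:book} are nonnegative, so $Q\le J$ allows both projectors $\Pi$ to be inserted. Splitting $e^{\lambda Q/2}$ by \eqref{eq:book} and summing over $d$ gives \eqref{eq:tilt}.
\end{IEEEproof}

The next three lemmas are proved in the Appendix. Let $\CT_\alpha$ be the one-mode channel of a teleporter whose local oscillators $c,c'$ are in the coherent states $\ket\alpha,\ket{\bar\alpha}$.

\begin{lem}\label{lem:tele}
Let $\alpha=|\alpha|e^{\ii\theta}$ with $|\alpha|\ge J^{23}$, and fix $\lambda>0$. The following hold uniformly in $\alpha$.
\begin{enumerate}
\item[(a)] On states with at most $J$ photons, possibly entangled with a reference, $\CT_\alpha$ agrees with the unitary $e^{-2\ii\theta N}$ up to $O(1/J)$ in trace norm.
\item[(b)] $\Pi\,\CT_\alpha(\Pi e^{-\lambda N})\,\Pi\le(1+O(1/J))\,\Pi e^{-\lambda N}$.
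\end{enumerate}
\end{lem}

\begin{lem}\label{lem:dom}
If $0\le w'\le n$, there is a probability measure $\pi$ on $\mathbb C$ with
\[
\proj{\Psi_{w'}}\le2e^{2r}\int\proj{\chi,\bar\chi}\,d\pi(\chi).
\]
\end{lem}

\begin{lem}\label{lem:out}
Let $0\le w\le n$, and let the input $\omega$ of a unit, possibly with a reference, be supported on $\Pi$. The output, averaged over all counts, is within $O(1/n)$ in trace norm of
\[
\E\big[e^{-2\ii\theta\Nin}\,\omega\,e^{2\ii\theta\Nin}\big],\qquad\theta=\arg(w+Z).
\]
Here $Z$ is a centered circular Gaussian with $\E|Z|^2=1-e^{-2r}$.
\end{lem}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Write $D=D(\sigma\|\rho)$ and $\lambda_u=\beta_u/2$. The weight $q(y)+\varepsilon$ corresponds to the operator $F=\sigma+\varepsilon I$ on a teleported copy. It satisfies
\begin{equation}\label{eq:F}
0\le F\le2I,\qquad\tr\Pi F\le1+1/n.
\end{equation}

\emph{Step 1: the bound under $\rho$.} Apply \eqref{eq:tilt} to each unit $u$ with $\lambda=\lambda_u$. The indicators $\mathbf 1_{Q_u\le J}$ act on counted modes, so they commute with all operators on the outputs and can then be dropped. It follows that $\E_\rho[\Lambda]$ is at most $\exp(w^2\sum_u(e^{\lambda_u}-1))$ times the expectation of
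\[
\big(\Pi e^{H/4}Fe^{H/4}\Pi\big)^{\otimes n}\otimes\prod_u\mathbf 1_{Y_u\ge e^{2r}/2}
\]
in a modified experiment. In that experiment the seeds are $we^{\lambda_u/2}$, and each input copy is the positive operator
\[
e^\phi\,\Pi e^{H/4}\rho\,e^{H/4}\Pi\le\Pi e^{-H/2}=\bigotimes_u\Pi e^{-\lambda_uN_u}.
\]
The inequality is \eqref{eq:normal}, and we replace the input by its upper bound.

By Lemma \ref{lem:dom}, we may also replace the twin beams by coherent states $\ket{\chi_u,\bar\chi_u}$, at the cost of a factor $(2e^{2r})^m$ and a supremum over $\chi_1,\dots,\chi_m$. The monitors and teleporters are now independent, and each teleporter of unit $u$ implements $\CT_{\kappa\chi_u}$.

Suppose that $|\chi_u|\ge e^r/2$ for all $u$. Then Lemma \ref{lem:tele}(b) and \eqref{eq:F} bound the expectation by
\[
\big[(1+O(1/J))^m\tr\Pi F\big]^n=O(1).
\]
Otherwise some $Y_u$ is Poisson with mean below $e^{2r}/4$, and it reaches $e^{2r}/2$ with probability $e^{-\Omega(J^{50})}$. The remaining factors are at most $e^{O(nJ)}$, so the expectation is again $O(1)$. Since $w^2=\sqrt n$ and $r=O(\log n)$,
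\[
\log\E_\rho[\Lambda]\le(b-m)\sqrt n+O(\log n)\le b\sqrt n.
\]
Thus $\E_\rho[e^\ell]\le1$. This step used $\sigma$ only through \eqref{eq:F}.

\emph{Step 2: the bound under $\sigma$.} Put $\bar N_u=\tr\sigma N_u$ and
\[
X=n\phi+\sum_u\lambda_uQ_u+\sum_i\log(q(y_i)+\varepsilon)-b\sqrt n.
\]
From \eqref{eq:score},
\begin{equation}\label{eq:lower}
\ell+\log2\ge\mathbf 1_GX^+\ge nD-(nD-X)^+-nD\,\mathbf 1_{G^c}.
\end{equation}
From \eqref{eq:normal},
\begin{equation}\label{eq:split}
nD-X=\sum_u\lambda_u(2n\bar N_u-Q_u)+\sum_i\xi_i+b\sqrt n,
\end{equation}
where $\xi_i=-S(\sigma)-\log(q(y_i)+\varepsilon)=O(\log n)$.

By the fourth-moment Markov inequality, truncating $\sigma^{\otimes n}$ with $\Pi$ changes it by $O(\sqrt{n/J^4})$ in trace norm. Lemma \ref{lem:out}, applied to each unit, shows that the teleported copies are within $O(1/n)$ of $\E[\sigma_\theta^{\otimes n}]$, where
\[
\sigma_\theta=e^{-2\ii\sum_u\theta_uN_u}\,\sigma\,e^{2\ii\sum_u\theta_uN_u}.
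\]
Since $|\arg(w+Z)|\le\pi|Z|/w$, we have $\E|\theta|^2=O(n^{-1/2})$.

Consider unit $u$. Its observables $Q-\Nout$ and $\Nout$ commute and sum to $Q$. The law of the first is given by Lemma \ref{lem:book}. The law of the second is within $O(1/n)$ of that of $\Nin$, which has mean $n\bar N_u$ and variance $O(n)$. Therefore
\[
\E_\sigma(2n\bar N_u-Q_u)^+=O(\sqrt n),\quad P_\sigma(Q_u>J)=O(1/n).
\]
The arm $C$ alone is a mixture of coherent states, with a Gaussian amplitude of mean $w\cosh r$ and variance $\sinh^2r$. Hence $Y_u<e^{2r}/2$ has probability $e^{-\Omega(\sqrt n)}$, and $P_\sigma(G^c)=O(1/n)$.

It remains to treat the $\xi_i$. Let $f(\theta)=\tr\sigma_\theta\log F$. We have $f(0)\ge-S(\sigma)$. The map $\theta\mapsto e^{-2\ii\sum_u\theta_uN_u}\sigma^{1/2}$ has bounded first and second derivatives in Hilbert--Schmidt norm, because $\sigma$ has finite fourth moments. The Hessian of $f$ is therefore $O(\|\log F\|)=O(\log n)$. Its gradient vanishes at $0$ because $F$ commutes with $\sigma$. So, in the state $\sigma_\theta^{\otimes n}$, the $\xi_i$ are independent, have size $O(\log n)$, and have mean at most $O(|\theta|^2\log n)$. Averaging over $\theta$ and including the $O(1/n)$ error in the state gives
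\[
\E_\sigma\Big(\sum_i\xi_i\Big)^+=O(\sqrt n\log n).
\]
Inserting these bounds into \eqref{eq:split} and \eqref{eq:lower} proves \eqref{eq:main}. The bound on $D^{M_n}$ follows from the variational inequality
\begin{equation}\label{eq:DV}
D(P\|P')\ge\E_P[g]-\log\E_{P'}[e^g]
\end{equation}
with $g=\ell$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:univ}]
From the extra copies, form the sample estimates of the mean and of the covariance matrix $V$ of $\sigma$. Add $\delta I$ to the estimated covariance, where $\delta=n^{-1/8}$. Let $\hat\sigma$ be the Gaussian state with these moments, or $\rho$ if there is no such state. Run $M_n$ with $U_1$ and $q$ computed from $\hat\sigma$. Given $\hat\sigma$, the operator $F=\hat\sigma+\varepsilon I$ satisfies \eqref{eq:F}. Step 1 then gives $\E_\rho[e^\ell]\le1$ for $n$ above a threshold that depends only on $\rho$.

By Chebyshev's inequality, the estimation errors are at most $n^{-1/6}$ with probability $1-o(1)$. On this event the covariance of $\hat\sigma$ is bounded and is at least $(1+\Omega(\delta))V$. Its normal modes thus have occupation $\Omega(\delta)$, and the quadratic operator $-\log\hat\sigma$ has coefficients $O(\log n)$. Consequently
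\[
\tr\sigma\log F\ge\tr\sigma\log\hat\sigma=-S(\hat\sigma)-O(\delta\log n),
\]
which is $-S(\sigma)-o(1)$. Repeat Step 2, using the first-order bound $|f(\theta)-f(0)|=O(|\theta|\log n)$. This gives a conditional mean score of at least $nD-o(n)$. Off the event we use $\ell\ge-\log2$. Finally, \eqref{eq:DV} and data processing give $\E_\sigma[\ell]\le(n+\lceil\sqrt n\rceil)D$.
\end{IEEEproof}

\section{Proof of Optimality (Theorem \ref{thm:opt})}\label{sec:opt}
The lower bound in Theorem \ref{thm:opt} is proved in \cite{FHC} for finite dimensions and stated in \cite{JGB} for infinite dimensions. The argument in \cite{JGB} restricts the allowed measurements, which can only raise the optimal delay. We therefore include a direct proof.

\begin{IEEEproof}[Proof of Theorem \ref{thm:opt}]
Without a change, the block scores are i.i.d.\ and satisfy $\E[e^\ell]\le1$. By Ville's inequality, their partial sums ever reach $h$ with probability at most $e^{-h}$. Lorden's theorem \cite[Theorem 2]{Lorden} states that if a one-sided test has this property, then running it from every starting index gives a mean time of at least $e^h$ to the first alarm. That procedure is Algorithm \ref{alg}, so $\TFA\ge\gamma$.

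After a change, $\Sigma$ is at least the sum of the scores from the first complete post-change block onward. These scores are independent of the past and are at most $O(n^2)$. Let $n'\sim n$ be the number of copies in a block. Wald's identity gives, for either receiver,
\[
\bar\tau^\star\le n'\Big(1+\frac{h+O(n^2)}{\E_\sigma[\ell]}\Big)=(1+o(1))\frac hD.
\]

Now take any strategy with $\TFA\ge\gamma$. We have
\[
\sum_{\nu\ge0}\E_\infty[e^{-(T-\nu)/h};T>\nu]\le h,\quad\sum_{\nu\ge0}P_\infty(T>\nu)\ge\gamma.
\]
So some $\nu$ has $\E_\infty[e^{-(T-\nu)/h}\mid T>\nu]\le h/\gamma$. Let $\tau=\E_\nu[T-\nu\mid T>\nu]\le\bar\tau^\star$, and assume that it is finite.

Condition on $T>\nu$. At time $\nu$, the record and memory have the same state under $P_\nu$ and $P_\infty$. Each later step appends a copy on the branch that has not stopped. This adds $D$ times the $P_\nu$-probability of that branch to the relative entropy. The instrument that follows cannot increase it. Summing over the steps and using lower semicontinuity, the two conditional laws of $T$ have divergence at most $D\tau$. Now \eqref{eq:DV} with $g=-(T-\nu)/h$ gives
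\[
D\tau\ge-\tau/h+h-\log h.
\]
Hence $\bar\tau^\star\ge(h-\log h)/(D+1/h)$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
For Gaussian states and photonic qudits, teleportation and photon counting attain the quantum limit of quickest change-point detection. By \eqref{eq:main}, Markov's inequality, and the law of large numbers, thresholding the sum of many block scores also approaches the quantum Stein exponent. The receiver thus applies to the outputs of a fixed Gaussian probe sent through one of two Gaussian channels, whenever their relative entropy is finite. Loss monitoring and quantum illumination are examples.

The collective advantage comes entirely from the twin beams. With coherent local oscillators, the same circuit would measure the copies independently.

Two questions remain. First, our counters are ideal and our parameters were chosen for short proofs: the twin beams carry on the order of $n^{100}$ photons. An experiment would need a sharper analysis that includes loss. Second, we do not know whether the one feed-forward step can be removed.

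\appendix[Teleportation With Finite Local Oscillators]
\subsection{One Teleporter}
\begin{IEEEproof}[Proof of Lemma \ref{lem:tele}]
Rotate the phases of $c,a,v,A$ by $\theta$, and those of $B,c'$ by $-\theta$. This commutes with the circuit and fixes the states of $v$ and $AB$. Hence $\CT_\alpha$ is $\CT_{|\alpha|}$ preceded and followed by $e^{-\ii\theta N}$. We may therefore assume $\alpha>0$.

\emph{1) Good outcomes.} Let $x=J^7$. Call $k$ \emph{good} if $|k_j-\alpha^2/4|\le\alpha x$ for all $j$. The operator $\Pi$ is at most $e(J+1)$ times the thermal state of mean $J$. With that thermal input, $k_j$ is Poisson with intensity $|\alpha/2+\xi|^2$, where $\xi$ is a centered circular Gaussian of variance at most $J^{11}$. Except with probability $e^{-J^3/16}$ we have $|\xi|\le x/4$, and then the intensity is within $\alpha x/2$ of $\alpha^2/4$. A further Poisson deviation of $\alpha x/2$ has probability $e^{-\Omega(x^2)}$. So, for any positive input bounded by $\Pi$, the bad outcomes have total weight at most $e^{-J^2}$.

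\emph{2) Kraus operators.} Let $P_k$ be the operator from $a$ to $B$ associated with the outcome $k$. Passive optics maps coherent states to coherent states, so
\begin{multline*}
\bra0e^{\zeta B}P_ke^{za^\dagger}\ket0\\
=\sqrt{1-s^2}\,e^{-\alpha^2/2}\prod_j\frac{(\alpha+\ii^jz-\ii^{-j}s\zeta)^{k_j}}{2^{k_j}\sqrt{k_j!}}.
\end{multline*}
For good $k$, the quantities $|k|-\alpha^2$, $W$, and $\sum_j(-1)^jk_j$ are all $O(\alpha x)$. Thus $t=O(x/\alpha)$, and
\[
\mu:=\frac{t\alpha}{\sqrt{1-|t|^2}}=\frac W\alpha+O(x^2/\alpha)=O(x).
\]
The beam splitter acts on $B$ as the displacement by $\mu$, followed by the pure-loss channel $\CL_k$ of transmissivity $1-|t|^2$. Let $K_k$ be $P_k$ followed by that displacement. With $z'=-s(\zeta-\bar\mu)$, its kernel is a constant times
\[
e^{\mu\zeta}\prod_j\Big(1+\frac{\ii^jz+\ii^{-j}z'}\alpha\Big)^{k_j}.
\]
For $|z|,|\zeta|\le J^2$ we have $z,z'=O(x)$. Expanding to second order, the logarithm of this expression is
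\begin{align*}
&\mu\zeta+\bar\mu z+\mu z'-zz'+O(x^3/\alpha)\\
&\quad=s|\mu|^2+sz\zeta+(1-s)(\mu\zeta+\bar\mu z)+O(J^{-2})\\
&\quad=s|\mu|^2+z\zeta+O(J^{-2}).
\end{align*}
Put $\omega_k=\bra0K_k\ket0$. The kernel of $K_k$ is therefore $\omega_ke^{z\zeta}(1+g_k(\zeta,z))$, where $g_k$ is entire and is $O(J^{-2})$ on this bidisc.

By Cauchy's estimates, the coefficient of $\zeta^lz^{l'}$ in $g_k$ is $O(J^{-2-2l-2l'})$. Identifying $B$ with $a$, the function $\zeta^lz^{l'}e^{z\zeta}$ is the kernel of $a^{\dagger l}a^{l'}$. Let $\Pi'$ project onto at most $J^2$ photons. Then $\|\Pi'a^{\dagger l}a^{l'}\Pi\|\le J^{l+l'}$, and conjugation by $e^{\lambda N/2}$ multiplies this operator by $e^{\lambda(l-l')/2}$. Summing the geometric series gives, for each fixed $\lambda\ge0$,
\begin{equation}\label{eq:kraus}
\big\|e^{\lambda N/2}\Pi'K_k\Pi e^{-\lambda N/2}-\omega_k\Pi\big\|=O(J^{-2})\,|\omega_k|.
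\end{equation}

\emph{3) Normalization.} We claim that
\begin{equation}\label{eq:norm}
1-O(J^{-11})\le\sum_{k\text{ good}}|\omega_k|^2\le1.
\end{equation}
The upper bound holds because the sum is a probability. As an operator, $W=c^\dagger a+a^\dagger v+v^\dagger A+A^\dagger c$. Let $\Phi$ be the state of $c,a,v,A,B$ for a vacuum input. Since $B\Phi=-sA^\dagger\Phi$,
\[
(B+W/\alpha)\Phi=\big((1-s)A^\dagger+v^\dagger A/\alpha\big)\Phi.
\]
This vector has squared norm $O(J^{-11})$. On good outcomes $\mu-W/\alpha=O(J^{-9})$, so $\sum_{\rm good}\|BK_k\ket0\|^2=O(J^{-11})$. Now \eqref{eq:norm} follows from Step 1 and
\[
\|K_k\ket0\|^2-|\omega_k|^2\le\|BK_k\ket0\|^2.
\]

\emph{4) Proof of (a).} Let $\psi$ be a purification of the input, and set $K_k=P_k$ for bad $k$. By \eqref{eq:kraus} with $\lambda=0$ and \eqref{eq:norm}, the unit vector $\bigoplus_kK_k\psi$ has inner product $1+O(J^{-2})$ with $\bigoplus_{\rm good}\omega_k\psi$, whose norm is at most $1$. The two vectors are therefore at distance $O(1/J)$. For good $k$, the channel $\CL_k$ changes $\psi$ by $O(|t|\sqrt J)=O(1/J)$. This proves (a).

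\emph{5) Proof of (b).} For good $k$, write $K_k\Pi e^{-\lambda N/2}=E_k+R_k$, where $E_k=\Pi'K_k\Pi e^{-\lambda N/2}$. Then
\[
K_k\Pi e^{-\lambda N}K_k^\dagger\le(1+1/J)E_kE_k^\dagger+(1+J)R_kR_k^\dagger.
\]
By \eqref{eq:kraus}, $E_kE_k^\dagger\le(1+O(J^{-2}))|\omega_k|^2e^{-\lambda N}$. A loss channel of transmissivity $\eta$ maps $e^{-\lambda N}$ to a diagonal operator with entries
\[
\sum_{j\ge l}\binom jl\eta^l(1-\eta)^{j-l}e^{-\lambda j}\le e^{-\lambda l}/\eta.
\]
By \eqref{eq:norm}, the terms $E_k$ thus contribute at most $(1+O(1/J))\Pi e^{-\lambda N}$.

The operators $R_kR_k^\dagger$ have total trace at most $J+1$ and are supported on $j>J^2$ photons. To end in $\Pi$, at least half of the $j$ photons must be lost. This has probability at most $(2|t|)^j\le e^{-J^2}$. Together with the bad outcomes, these terms give a positive operator on the range of $\Pi$ with trace $O(J^2e^{-J^2})$. Such an operator is at most $O(J^2e^{\lambda J-J^2})\,\Pi e^{-\lambda N}$. This proves (b).
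\end{IEEEproof}

\subsection{The Twin Beam}
\begin{IEEEproof}[Proof of Lemma \ref{lem:dom}]
Let $g=\tanh r$ and $w_0=w'\sqrt{1-g^2}$. Normal ordering gives
\[
\Psi_{w'}=\sqrt{1-g^2}\,e^{-w'^2/2}e^{gC^\dagger C'^\dagger+w_0C^\dagger}\ket{0,0}.
\]
A Gaussian integral shows that $\Psi_{w'}=\int f(\chi)\ket{\chi,\bar\chi}\,d^2\chi$, where
\[
f(\chi)=\frac{\sqrt{1-g^2}}{\pi g}\exp\Big(-\frac{w'^2}2-\frac{1-g}g|\chi|^2+\frac{w_0\bar\chi}g\Big).
\]
A second one gives $\|f\|_1=e^r\exp\big(w'^2(1-g)/(4g)\big)\le\sqrt2\,e^r$. By the Cauchy--Schwarz inequality,
\[
\proj{\Psi_{w'}}\le\|f\|_1\int|f(\chi)|\,\proj{\chi,\bar\chi}\,d^2\chi.
\]
Take the measure with density $|f|/\|f\|_1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:out}]
The averaged output depends on the twin beam only through the state of the tapped modes. These are in the vacuum, apart from $n^{-1/2}\sum_ic_i$ and $n^{-1/2}\sum_ic_i'$. Those two modes carry $\Psi_w$ after a loss channel of transmissivity $\eta=n\kappa^2=n^{-3}$ on each arm.

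Normalize the vacuum variance to $1$. The quadratures $(x+x')/\sqrt2$ and $(p-p')/\sqrt2$ of the two modes have variance $1+\eta(e^{2r}-1)$. The quadratures $(x-x')/\sqrt2$ and $(p+p')/\sqrt2$ have variance $1-\eta(1-e^{-2r})$ and mean $O(\sqrt\eta\,we^{-r})$. All four are uncorrelated.

Apply a random Gaussian displacement that gives the last two quadratures mean $0$ and variance $1$. Its mean square is $O(\eta)$. Two Gaussian states with the same covariance $V$, and with means that differ by $\Delta$, have root fidelity $e^{-\Delta^{\mathsf T}V^{-1}\Delta/8}$ \cite{BBP}. The displacement therefore changes the state by $O(\sqrt\eta)$ in trace norm. Comparing first and second moments, the tapped modes are now in the state
\[
\E\big[\proj{\kappa\chi,\kappa\bar\chi}^{\otimes n}\big],\qquad\chi=\tfrac12e^r(w+Z).
\]
Given $\chi$, the unit acts as $\CT_{\kappa\chi}^{\otimes n}$. We have $|\kappa\chi|=J^{24}|w+Z|\ge J^{23}$, except with probability $O(J^{-2})$. Applying Lemma \ref{lem:tele}(a) to one mode at a time gives a total error $O(n/J)=O(1/n)$.
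\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:qnd}]
For $w=0$ the phase $\theta$ is uniform. By Lemma \ref{lem:out}, the averaged output is within $O(1/n)$ of the input dephased in $\Nin$. By \eqref{eq:book} with $d=0$, measuring $\Nin$ beforehand does not change the joint law of $(Q,\Nout)$. For an input with definite $\Nin$, Lemma \ref{lem:out} gives $\Nout=\Nin$ with probability $1-O(1/n)$. Hence $Q/2=\Nout$ with probability $1-O(1/n)$.

By the gentle measurement lemma, the joint state of the reading $Q/2$ and the output is within $O(n^{-1/2})$ of the state obtained by discarding $Q$ and measuring $\Nout$ projectively. That state is within $O(1/n)$ of the result of measuring $\Nin$ projectively on the input.
\end{IEEEproof}

\end{document}
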